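# Model Selection for Topic Models at the Detection Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the number of topics $K$ in latent Dirichlet allocation can be inferred from short documents over a large vocabulary, with unknown hyperparameters. For every $K\ge2$, every fixed document length of at least two, and all symmetric Dirichlet priors, there is a sharp threshold in the number of documents. Below it, no method can reliably tell the corpus from a one-topic corpus. Above it, the marginal likelihood selects exactly $K$. The reason is that the rank of the predictive second-order moment passes directly from $1$ to $K$. We locate the threshold up to a factor depending only on the two Dirichlet parameters, and exactly when both are at least $10$. We also give a selection rule that attains the threshold without assuming Dirichlet priors.

## 1 Introduction

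Latent Dirichlet allocation (LDA) [BNJ03] describes each document as a mixture of $K$ topics. Most fitting algorithms take $K$ as input, and a common way to choose it is to compare marginal likelihoods [GS04, Tad12]. Classical consistency arguments do not cover this practice when the vocabulary is comparable in size to the corpus, because a typical word is then seen only a few times.

Cheng, He and Liu [CHL15] approached the problem through the second-order moment, which has rank $K$ [AGH+14]. For documents of length $L$ over $V$ words, their bounds separate all $K$ singular values from the noise once there are of order $K^4V^2/L^2$ documents. They take the hyperparameters as known, and they name their reliance on the exact LDA model as a major limitation. Later work recovers $K$ using anchor words [BBW20], finds the optimal rate for testing one topic against several [CKT23], and analyzes overfitted LDA over a fixed vocabulary [DCTN25].

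The closest sharp results concern sparse block models. Abbe and Sandon [AS18] learn the number of communities above the Kesten–Stigum bound, and Hopkins and Steurer [HS17] recover mixed memberships above it. Mossel, Sly and Sohn [MSS24] show that detection and weak recovery have the same threshold, which can lie below that bound. Rush et al. [RSWY22] show that counting planted dense communities is as hard as finding them for low-degree tests. These results leave open whether a corpus can show that it has several topics without showing how many.

We prove that it cannot, outside a vanishing window. Our main contributions are:

1. We prove that counting topics and detecting topics have the same sharp threshold, and that the marginal likelihood attains it (Theorem 2.1).
2. We characterize the spectral structure behind this. Once any difference between topics can be estimated, the predictive second-order moment has approximate rank exactly $K$ (Theorem 2.4).
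3. We locate the threshold (Theorem 3.1). It has order $K^4V/L^2$ for fixed hyperparameters. It equals the Kesten–Stigum value for every $K$ and $L$ when the hyperparameters are at least $10$. For sparse priors it can be an arbitrarily small fraction of that value.
4. We remove the Dirichlet assumption. One rule finds $K$ in every symmetric topic model whose topics can be weakly recovered (Theorem 4.1).

Section 2 proves the main theorem, Section 3 locates the threshold, and Section 4 gives the generalization and concludes. The results concern sample size. We do not claim that the selection rules run in polynomial time.

## 2 Determine the Number of Topics in LDA

### 2.1 Notation and Problem Formulation

| Notation | Definition |
|---|---|
| $V,\ D,\ L$ | Vocabulary size, number of documents, document length; $N=DL$ |
| $O=(\mu_1,\dots,\mu_K)$ | The $V\times K$ matrix of topics |
| $w=(w_1,\dots,w_D),\ z$ | The corpus, and the topic labels of its tokens |
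| $n_v,\ n_{vk},\ N_k$ | Number of tokens with word $v$, with word $v$ and label $k$, with label $k$ |
| $\alpha,\ \beta$ | Hyperparameters; $a=K\alpha$ and $b=K\beta$ |
| $u,\ \Pi$ | The vector $\mathbf 1/K$, and the projection onto $\mathbf 1^\perp\subset\mathbb R^K$ |
| $r$ | $V/\log^5V$ |

In LDA the topics are independent $\mathrm{Dir}_V(\beta)$ vectors. Document $d$ is generated as follows:

1. Draw $h_d\sim\mathrm{Dir}_K(\alpha)$.
2. For each of $L$ tokens, draw a label $k$ from $h_d$ and then a word from $\mu_k$.

We write $P$ for this law and $P(w)$ for the marginal likelihood. Let $Q$ be the one-topic model whose topic is $\mathrm{Dir}_V(b)$. It has the same limiting distribution of word counts as $P$. Word counts thus reveal $b=K\beta$, so the problem is of interest when $\beta$ is unknown.

We let $V\to\infty$, possibly along a subsequence, with $D=O(V)$ and the other parameters fixed. The constants $c,C>0$ do not depend on $V$, and "w.h.p." means with probability tending to one. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_1$ is entrywise. Rising factorials are written $(x)_n$.

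We measure the ability to tell topics apart by
$$\mathrm{adv}(D)=\sup_f\ \mathbb E\,\|\Pi O^\top f(w)\|,$$
where $f$ maps corpora of $D$ documents to $[-1,1]^V$. This is nondecreasing in $D$, and randomizing $f$ does not increase it. The Kesten–Stigum value of the model is
$$D_{\rm KS}=\frac{V\,b(b+1)(a+1)^2}{L(L-1)}.$$

**Theorem 2.1.** *Fix $K,L\ge2$ and $\alpha,\beta>0$. There is a sequence $D_c=\Theta(V)$ such that the following hold for every $\eta>0$.*

1. *If $D\le(1-\eta)D_c$, then $\mathrm{adv}(D)\to0$ and $P$ is contiguous to $Q$: for sets of corpora $A_V$, $Q(A_V)\to0$ implies $P(A_V)\to0$. Hence any estimator that returns $1$ w.h.p. under $Q$ also returns $1$ w.h.p. under $P$.*
2. *If $(1+\eta)D_c\le D=O(V)$, then $\liminf\mathrm{adv}(D)>0$. Moreover, for any $K_{\max}$ and compact $\Theta\subset(0,\infty)^2$, w.h.p.*
$$\max_{K'\le K_{\max},\,K'\ne K}\ \max_{(\alpha',\beta')\in\Theta}P_{K',\alpha',\beta'}(w)\le e^{-r/2}P(w).$$
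*Hence maximizing the marginal likelihood over any such range that contains the truth returns $K$ w.h.p.*

### 2.2 Solution Outline

The positive part holds for more general models. A *$K$-topic model* consists of any prior on $O$ and any law on $[K]^L$ for the labels of a document. Let $M_{jk}$ be the probability that the first two labels are $j$ and $k$. Given $O$, the first two words have law $OMO^\top$, the uncentered second-order moment.

A model is *symmetric* if it satisfies two conditions.

- We have $\mu_{kv}=g_{vk}/\sum_{v'}g_{v'k}$, where the $g_v\in(0,\infty)^K$ are i.i.d. with exchangeable coordinates, $\mathbb Eg_{vk}=1$ and $\mathbb Ee^{g_{vk}/C}\le C$.
- The label law is invariant under renaming topics, and the smallest singular value of $M$ satisfies $\sigma_K(M)\ge1/C$.

LDA is symmetric, with uniform constants over compact sets of parameters.

Call a corpus *regular* if $\sum_vn_v^2\le CV$. In a symmetric model $\mathbb E\sum_vn_v^2=O(V)$, so regularity has probability as close to one as we wish when $C$ is large.

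A *tilt* of $P$ is a law $R$ for $(O,w)$ that is supported on regular corpora and satisfies $dR/dP\le e^{O(r)}$. Its *predictive moment* $B_d$ is the $V\times V$ matrix giving the conditional law of the first two words of $w_{d+1}$, given $w_{\le d}$. This matrix depends only on the law of the corpus. Put
$$\Delta_j(B)=\min_{\operatorname{rank}B'\le j}\|B-B'\|_1 .$$

If two models explain the data almost equally well, they have tilts with the same predictive moments. It therefore suffices to read $K$ from $B_d$. We first show that $o(V)$ bits of side information barely change $B_d$. We then choose the side information in two ways, one forcing the rank to be at most $K$ and the other forcing it to be at least $K$.

### 2.3 Stability of $B_d$

**Lemma 2.2.** *Let $R$ be a tilt of a $K$-topic model. Let $S$ take $e^{o(V)}$ values and be generated from $(O,w_{\le d_0})$ and independent randomness. Then, under $R$,*
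$$\sum_{d_0\le d<D}\mathbb E\big\|B_d-\mathbb E[OMO^\top\mid w_{\le d},S]\big\|_1=o(V).$$

*Proof.* The chain rule gives
$$\sum_dI(S;w_{d+1}\mid w_{\le d})\le H(S)=o(V),$$
$$\sum_d\mathbb E\,\mathrm{KL}\big(R(w_{d+1}\mid O,w_{\le d})\,\|\,P(w_{d+1}\mid O)\big)\le\mathrm{KL}(R\|P)=o(V).$$
For $d\ge d_0$, also conditioning on $S$ does not change $R(w_{d+1}\mid O,w_{\le d})$. Apply Pinsker's inequality and Cauchy–Schwarz to both sums. The first lets us add $S$ to the conditioning in $B_d$. The second, averaged over $O$ given $(w_{\le d},S)$, replaces the result by $\mathbb E[OMO^\top\mid w_{\le d},S]$. ∎

**Lemma 2.3.** *Two tilts of a symmetric model can be coupled so that $\|O-O'\|_1\to0$ in probability, and w.h.p. the corpora differ in at most $V/\log^{1.1}V$ tokens.*

*Proof.* We realize $P$ on a product of $V+D$ spaces. The coordinate of word $v$ is $g_v$. The coordinate of a document holds its labels $z_\ell$ and independent standard exponentials $E_{\ell v}$. Its $\ell$-th word is $\arg\min_vE_{\ell v}/g_{vz_\ell}$. Tilts extend to this space with the same density.

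Marton's inequality [Mar86; BLM13, Ch. 8] states that any law $R$ can be coupled to a product $P$ of $n$ laws with expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(R\|P)/2}$. Gluing two such couplings, we find that w.h.p. at most $m=V/\log^{2.4}V$ coordinates differ.

Let $U$ be the set of words whose coordinates differ. In a document with unchanged coordinate, a token can change only if its old or new word lies in $U$. By regularity and Cauchy–Schwarz, at most $Lm+2\sqrt{CVm}=O(V/\log^{1.2}V)$ tokens change.

Fix $\delta>0$. By Chernoff's bound and a union bound over $e^{o(V)}$ sets, the following holds with $P$-probability $1-e^{-\Omega(V)}$: every column of $g$ sums to at least $V/2$, and any $m$ rows have total at most $\delta V$. It therefore holds w.h.p. under both tilts, and then $\|O-O'\|_1\le C\delta$. ∎

### 2.4 Spectral Structure of $B_d$

Call a model *informative at $d_0$* if there are $c>0$ and functions $f$ with values in $[-1,1]^V$ such that
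$$P\big(\|\Pi O^\top f(w_{\le d_0})\|\ge c,\ w\text{ regular}\big)\ge e^{-O(r)}.$$
For a symmetric model this holds whenever $\liminf\mathrm{adv}(d_0)>0$.

**Theorem 2.4.** *Let $R$ be a tilt of a $K$-topic model $P$.*

1. *We have $\sum_{d<D}\mathbb E_R\Delta_K(B_d)=o(V)$.*
2. *If $\sum_{d<d_0}\mathbb E_R\Delta_1(B_d)=\Omega(V)$, then $P$ is informative at $d_0$.*
3. *If $P$ is symmetric and informative at $d_0$, then along a subsequence there is $c>0$ with*
$$\sum_{d_0\le d<D}R\big(\Delta_{K-1}(B_d)<c\big)=o(V).$$

*Proof.* (1) We use the conditioning argument of [Mon08, RT12]. Given $O$, let $X_1,X_2,\dots$ be independent samples from $\mu_1\otimes\dots\otimes\mu_K$, and put $m=\lceil\log^2V\rceil$. For every $d$,
$$\sum_{i<m}I(X_{i+1};X_{m+1}\mid w_{\le d},X_{\le i})\le H(X_{m+1})\le K\log V .$$
Choose $i$ for which the summand, averaged over $d$, is at most $K/\log V$. Let $S=X_{\le i}$, and let $\hat O_d=(\hat\mu_1,\dots,\hat\mu_K)=\mathbb E[O\mid w_{\le d},S]$.

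Coordinate $j$ of $X_{i+1}$ and coordinate $k$ of $X_{m+1}$ have conditional joint law $\mathbb E[\mu_j\mu_k^\top\mid w_{\le d},S]$, with marginals $\hat\mu_j$ and $\hat\mu_k$. Pinsker's inequality and Lemma 2.2 give
$$\sum_{d<D}\mathbb E\|B_d-\hat O_dM\hat O_d^\top\|_1=o(V).\tag{1}$$
The second matrix has rank at most $K$.

(2) If every $\hat\mu_k$ is within $\delta$ of $\hat\mu_1$ in $\ell_1$, then $\hat O_dM\hat O_d^\top$ is within $2\delta$ of $\hat\mu_1\hat\mu_1^\top$. By equation (1), there are therefore $d<d_0$ and $k$ with $\mathbb E\|\hat\mu_k-\hat\mu_1\|_1\ge c$.

Let $f=\operatorname{sign}(\hat\mu_k-\hat\mu_1)$. Then $\mathbb E\langle f,\mu_k-\mu_1\rangle\ge c$, so $\|\Pi O^\top f\|\ge c'$ with $R$-probability at least $c'$. Substituting the best fixed value for $S$ makes $f$ a function of $w_{\le d}$ alone, and divides this probability by at most $V^{Km}=e^{o(r)}$. Passing from $R$ to $P$ costs a further factor $e^{O(r)}$.

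(3) The idea is to blow up a rare success into a short list, as in [AGK76], and to do so in every direction.

Cover $[-1,1]^K$ by cells of side $1/\log V$, and select the cell most likely to contain $O^\top f$ on the event defining informativeness. Along a subsequence these cells converge to a point $t$ with $\Pi t\ne0$. The permutations of $t$, together with $\mathbf 1$, span $\mathbb R^K$. Choose permutations $t_2,\dots,t_K$ of $t$ such that $T=(\mathbf 1,t_2,\dots,t_K)$ is invertible.

Fix a small $\delta>0$. Permuting the columns of $O$ preserves the law of $(O,w)$ under $P$. Hence each event
$$E_i=\{\|O^\top f(w_{\le d_0})-t_i\|\le\delta,\ w\text{ regular}\}$$
has probability at least $e^{-O(r)}$, and $P(\cdot\mid E_i)$ is a tilt.

Apply Lemma 2.3 to this tilt and $R$. With $R$-probability $1-o(1)$, for each $i$ we can edit at most $V/\log^{1.1}V$ tokens of $w_{\le d_0}$ to obtain a corpus $w^{(i)}$ with
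$$\|O^\top f(w^{(i)})-t_i\|\le2\delta .$$
Here $O$ is the topic matrix drawn under $R$. Let $S$ record the first such edits in a fixed order, or no edits if none exist. Each edit takes $O(\log V)$ bits, so $S$ takes $e^{o(V)}$ values.

The matrix $F=(\mathbf 1,f(w^{(2)}),\dots,f(w^{(K)}))$ is a function of $(w_{\le d_0},S)$, and w.h.p. $\|O^\top F-T\|\le C\delta$. Thus, uniformly in $d\ge d_0$, w.h.p.
$$\big\|F^\top\,\mathbb E[OMO^\top\mid w_{\le d},S]\,F-T^\top MT\big\|\le C\delta .$$
We have $\sigma_K(T^\top MT)\ge\sigma_K(T)^2\sigma_K(M)$, which is bounded below independently of $\delta$. Also $\|F^\top AF\|\le K\|A\|_1$ for every matrix $A$, so
$$\Delta_{K-1}(B_d)\ge\sigma_K(F^\top B_dF)/K.$$
Taking $\delta$ small and applying Lemma 2.2 completes the proof. ∎

### 2.5 Analysis of the Number of Topics

**Theorem 2.5.** *Let $P$ be symmetric with $K\ge2$ topics. Suppose that $\liminf\mathrm{adv}(D_0)>0$ and $D_0+\eta V\le D=O(V)$. Consider any list of at most $e^r$ models. Suppose each either has fewer than $K$ topics, or is symmetric, with uniform constants, and has between $K+1$ and $K_{\max}$ topics. Then w.h.p. every listed model satisfies $P'(w)<e^{-r}P(w)$.*

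*Proof.* Suppose not. Along a subsequence, the pigeonhole principle gives a listed model $P'$, with a fixed number $K'$ of topics, and a set $A$ of regular corpora such that
$$P(A)\ge e^{-O(r)},\qquad P'(w)\ge e^{-r}P(w)\quad\text{for }w\in A.$$
Then $R=P(\cdot\mid A)$ is a tilt of $P$. Drawing $w$ from $R$ and then $O'$ from $P'(\cdot\mid w)$ defines a tilt $R'$ of $P'$. The two tilts have the same predictive moments.

By Theorem 2.4(3) for $R$, we have $\Delta_{K-1}(B_d)\ge c$ w.h.p. for all but $o(V)$ values $d\ge D_0$. If $K'<K$, this contradicts Theorem 2.4(1) for $R'$.

If $K'>K$, put $D_1=\lfloor(D_0+D)/2\rfloor$. Since $\Delta_1\ge\Delta_{K-1}$, Theorem 2.4(2) shows that $P'$ is informative at $D_1$. Theorem 2.4(3) for $R'$ then gives $\Delta_K(B_d)\ge\Delta_{K'-1}(B_d)\ge c'$ w.h.p. for all but $o(V)$ values $d\ge D_1$. This contradicts Theorem 2.4(1) for $R$. ∎

The following converse is proved in Appendix A.

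**Theorem 2.6.** *In LDA with $K\ge2$, suppose that $D=\Theta(V)$ and $\mathrm{adv}(D)\to0$. Then:*

1. *the laws of the corpus satisfy $\mathrm{KL}(P\|Q)=o(V)$;*
2. *$\limsup D/D_{\rm KS}\le1$;*
3. *for every $\eta>0$, $P$ is contiguous to $Q$ on corpora of at most $(1-\eta)D$ documents.*

*Proof of Theorem 2.1.* Let $D_c$ be the least $D$ at which the Bayes factor $P(w)/Q(w)$ is at least $V$ with $P$-probability at least $1/2$. That event has $Q$-probability at most $1/V$. Along any subsequence with $D=\Theta(V)$, Theorem 2.5 for the list $\{Q\}$ and Theorem 2.6(3) give
$$\liminf\mathrm{adv}(D)>0\ \Longrightarrow\ D_c\le(1+o(1))D,\tag{2}$$
$$\mathrm{adv}(D)\to0\ \Longrightarrow\ D_c\ge(1-o(1))D.\tag{3}$$
Theorem 2.6(2) and implication (2) show that $D_c\le(1+o(1))D_{\rm KS}$. Lemma 3.3(1) below and implication (3) show that $D_c=\Omega(V)$.

By (2), $\mathrm{adv}((1-\eta/2)D_c)\to0$, so Theorem 2.6(3) gives the first claim.

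By (3), $\liminf\mathrm{adv}((1+\eta/2)D_c)>0$. Apply Theorem 2.5 to the LDA models with $K'\ne K$ on a grid of mesh $1/V$ in a rectangle containing $\Theta$. The joint law of words and labels is
$$P(w,z)=\prod_d\frac{\prod_k(\alpha)_{m_{dk}}}{(a)_L}\ \prod_k\frac{\prod_v(\beta)_{n_{vk}}}{(V\beta)_{N_k}},\tag{4}$$
where $m_{dk}$ counts label $k$ in document $d$. Its logarithm has derivatives $O(V)$ in $\alpha$ and $\beta$. Moving to the nearest grid point therefore changes a marginal likelihood by a bounded factor, which gives the second claim. ∎

## 3 Location of the Threshold

Put $\gamma=1$ if $\alpha,\beta\ge10$, and $\gamma=(1+1/\alpha)^2(1+1/\beta)^2$ otherwise.

**Theorem 3.1.** *Let $K,L\ge2$.*

1. *For all $\alpha,\beta>0$, we have $(1-o(1))D_{\rm KS}/\gamma\le D_c\le(1+o(1))D_{\rm KS}$. In particular, if $\alpha,\beta\ge10$, then*
$$D_c\sim\frac{V\,K\beta\,(K\beta+1)(K\alpha+1)^2}{L(L-1)} .$$
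2. *Fix $b>0$, and let $\alpha=1/K$ and $\beta=b/K$. For every sufficiently large $K$,*
$$\limsup D_c/D_{\rm KS}\le5(L-1)/(b+1).$$

Part 1 rests on a subadditivity inequality of the type proved for two states in [EKPS00]. For comparison, the Kesten–Stigum bound for Potts models on trees fails from five states on [Sly11]. Its exactness at all degrees for three states, and for four ferromagnetic states, is recent [OAI26]. Our inequality holds for any number of states.

Consider a noisy observation of a uniform label in $[K]$, and let $\ell$ be $K$ times the posterior vector. We call the observation *symmetric* if the law $\nu$ of $\ell$ is exchangeable. Its *quality* is
$$\kappa=\frac{\mathbb E_\nu\|\ell-\mathbf 1\|^2}{K(K-1)}\in[0,1].$$

**Lemma 3.2.** *Let $\theta\sim\mathrm{Dir}_K(\beta)$, and let $z_0,\dots,z_n$ be i.i.d. from $\theta$. Observe $z_1,\dots,z_n$ through independent copies of a symmetric channel of quality $\kappa$. The result is a symmetric observation of $z_0$, whose quality $\kappa_n$ satisfies*
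$$\frac{n\kappa}{(b+1)(b+1+(n-1)\kappa)}\le\kappa_n\le\Big(1+\frac1\beta\Big)^2\frac{n\kappa}{(b+1)^2}.$$
*If $\beta\ge10$, then $\kappa_n\le n\kappa/(b+1)^2$.*

The proof is in Appendix B. We transfer the lemma to the corpus by local arguments like those of [MNS15, KMS16].

**Lemma 3.3.** *Suppose that $D/D_{\rm KS}\to\rho\in(0,\infty)$.*

1. *If $\gamma\rho<1$, then $\mathrm{adv}(D)\to0$.*
2. *If $\rho>1$, there is $c>0$ with the following property. For every $\delta>0$, if $S$ reveals each label independently with probability $\delta$, then some $f(w,S)\in[-1,1]^V$ has $\liminf\mathbb E\langle f,\mu_1-\mu_2\rangle\ge c$.*

*Proof.* Let $\tau=\lim D/V$, and view tokens as labeled edges between words and documents. The neighborhood of a fixed word converges in law to the following tree.

- The root has $\mathrm{Poisson}(\tau LG/b)$ edges, with $G\sim\mathrm{Gamma}(b)$. Every other word has $\mathrm{Poisson}(\tau LG'/b)$ child edges, with its own $G'\sim\mathrm{Gamma}(b+1)$. Every document has $L-1$ child edges.
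- Given the tree, the root's labels are i.i.d. from a $\mathrm{Dir}(\beta)$ vector. Below an edge labeled $k$, the labels are i.i.d. from a $\mathrm{Dir}(\alpha+e_k)$ vector at a document, or a $\mathrm{Dir}(\beta+e_k)$ vector at a word.

To see this, write $\mu_{kv}\propto g_{vk}$ with independent $\mathrm{Gamma}(\beta)$ variables, and explore breadth first. Given $g$, the documents are independent, and the column sums are $(1+o(1))V\beta$. So the numbers of unexplored tokens at word $v$ with each label $k$ are asymptotically independent $\mathrm{Poisson}(\tau Lg_{vk}/b)$. Following an edge labeled $k$ size-biases $h_{dk}$ or $g_{vk}$, which raises that parameter by one. A sum of independent gamma variables is independent of their proportions, which separates the tree from its labels. The number of exploration steps is tight, so a cycle appears with probability $o(1)$.

Apply Lemma 3.2 at a word and then, with $\alpha$ in place of $\beta$, at a document. A non-root word has $\tau L(b+1)/b$ children on average. Two levels of the tree therefore multiply the quality by at most
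$$\gamma\cdot\frac{\tau L(b+1)/b}{(b+1)^2}\cdot\frac{L-1}{(a+1)^2}=\gamma\rho .$$
They also map quality $\kappa$ to at least $\phi(\kappa)$, where $\phi$ is increasing, $\phi(0)=0$ and $\phi'(0)=\rho$.

Given $(w,z)$, the topic $\mu_k$ is $\mathrm{Dir}(\beta+n_{\cdot k})$, so $\langle f,\mu_k\rangle$ has conditional variance $O(1/V)$. Also $N_k/N\to1/K$. With $Y_v=n_{v1}-n_{v2}$, it follows that
$$\langle f,\mu_1-\mu_2\rangle=\frac K{Vb+N}\sum_vf_vY_v+o(1)\quad\text{in }L^1,\tag{5}$$
uniformly over $f=f(w,S)$.

(1) Replace $Y_v$ by zero when $n_v>m$. This changes (5) by $O(1/m)$ in $L^1$. For any $f=f(w)$,
$$\mathbb E\Big(\frac1V\sum_vf_vY_v\Big)^2\le\frac{m^2}V+\mathbb E\big|\mathbb E[Y_1Y_2\mid w]\big| .$$
Reveal all labels except those in the first $2t$ levels around word $1$. W.h.p. this determines $Y_2$.

Changing a bounded number of labels changes $\prod_k(V\beta)_{N_k}$ by a factor $1+o(1)$. The other factors in (4) are proportional to the law of the labels on the tree. So the conditional mean of $Y_1$ converges in law to its conditional mean on the tree, given the labels at level $2t+1$.

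Each root label is then observed with quality at most $(\gamma\rho)^t$. Since there are at most $m$ of them and $Y_1$ is centered, that conditional mean tends to zero as $t\to\infty$. Letting $m\to\infty$ and using the symmetry between topics proves the claim.

(2) Choose $\kappa_*,c_0>0$ with $\phi(\kappa)\ge(1+c_0)\kappa$ on $[0,\kappa_*]$. The revealed labels at level $2t+1$ have quality $\delta$. For $t$ large, they give each root label quality at least $\kappa_*$.

If $n_v=1$ and the neighborhood of $v$ is a tree, let $f_v$ be the resulting posterior probability of label $1$ minus that of label $2$. Otherwise let $f_v=0$. Then
$$\lim\mathbb Ef_vY_v\ge\Pr(\text{the root has one edge})\cdot2\kappa_*/K .$$
This bound does not depend on $\delta$, and (5) finishes the proof. ∎

*Proof of Theorem 3.1.* The upper bound in part 1 was shown in Section 2.5. The lower bound follows from Lemma 3.3(1) and implication (3).

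For part 2, take $K\ge b$ and $D\sim20bV/L$. By (4), for the true labels $z$,
$$\frac{P(w)}{Q(w)}\ge\prod_dP(z_d)\cdot\prod_v\frac{\prod_k(\beta)_{n_{vk}}}{(b)_{n_v}}\cdot\frac{(Vb)_N}{\prod_k(V\beta)_{N_k}} .$$
We bound the expected logarithm of each factor, divided by $N$.

- Since $a=1$, each later label in a document can be generated from the first by copying it with probability $1/2$ and drawing uniformly otherwise. By subadditivity of entropy, the first factor contributes at least $-\frac34\log K-\log2$.
- If word $v$ carries $j_v$ distinct labels, its factor is at least $\beta^{j_v}(b+n_v)^{-n_v}$. We have $\mathbb Ej_v\to K(1-21^{-\beta})\le b\log21$. The second factor therefore contributes at least $-\frac{\log21}{20}\log K-C(b)$.
- The third factor equals $1/\mathbb E\prod_k\pi_k^{N_k}$ for $\pi\sim\mathrm{Dir}_K(V\beta)$. It is at least $\prod_k(N/N_k)^{N_k}$, and so contributes at least $\log K-o(1)$.

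Since $\log(21)/20<1/4$, we obtain $\mathrm{KL}(P\|Q)=\Omega(V)$ for large $K$. Theorem 2.6(1) and implication (2) give $D_c\le(1+o(1))D$. Finally, $D/D_{\rm KS}\to5(L-1)/(b+1)$. ∎

## 4 Discussion and Conclusions

### 4.1 Generalization

Theorem 2.5 does not use Dirichlet priors, and the selection rule need not know the priors either. Let $\mathcal L_{K'}(w)$ be the supremum of $P'(w)$ over all $K'$-topic models whose prior is invariant under permutations of the vocabulary. Define
$$\hat K=\operatorname*{arg\,max}_{1\le K'\le\log\log V}\ \Big\{\log\mathcal L_{K'}(w)-K'\,\frac V{\log^6V}\Big\}.$$

**Theorem 4.1.** *Let $P$ be any symmetric $K$-topic model and let $D=O(V)$. Suppose that $K=1$, or that $\liminf\mathrm{adv}(D-\eta V)>0$ for some $\eta>0$. Then $\hat K=K$ w.h.p. In particular, $\hat K$ attains the threshold $D_c$ in LDA.*

*Proof.* Define the *type* of $(w,z)$ to be the multiset of document label vectors together with the multiset of count vectors $(n_{vk})_k$. For the models in the supremum, $P'(w,z)$ depends only on the type.

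For any integer $m$, there are at most $(m+1)^{K'}$ count vectors with sum at most $m$, and at most $N/m$ words with a larger sum. So the number $T$ of types satisfies
$$\log T\le\big(K'^L+(m+1)^{K'}+K'N/m\big)\log(N+V+1).$$
With $m=\lceil V^{1/(2K')}\rceil$, this is $o(V/\log^7V)$ uniformly in $K'\le\log\log V$.

For each type $t$, choose a model $P_t$ that maximizes its probability to within a factor $2$. Then $\mathcal L_{K'}\le2\sum_tP_t$. Also $\mathcal L_K(w)\ge P(w)$.

Put $s=V/\log^6V$. By Markov's inequality, $\mathcal L_{K'}(w)\ge e^sP(w)$ has probability at most $2Te^{-s}$. A union bound excludes every $K'>K$.

For $K'<K$, apply Theorem 2.5 to the models $P_t$. It gives $\mathcal L_{K'}(w)\le2Te^{-r}P(w)$ w.h.p. Since $r\gg Ks+\log T$, these values are excluded too. ∎

### 4.2 Conclusion

In symmetric LDA, detecting topics, weakly recovering them and counting them require the same number of documents to first order. The rank criterion of [CHL15] remains valid down to this limit once the empirical moment is replaced by the predictive moment.

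Our analysis keeps $K$ and $L$ fixed, and the lower bound on the rank needs symmetry between topics. When $\alpha$ or $\beta$ is below $10$, we prove that the threshold is sharp and bound it, but we do not prove that $D_c/V$ converges. The constant $10$ has not been optimized.

## References

- [AGH+14] A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 2014.
- [AGK76] R. Ahlswede, P. Gács, J. Körner. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. Verw. Gebiete*, 1976.
- [AS18] E. Abbe, C. Sandon. Proof of the achievability conjectures for the general stochastic block model. *Comm. Pure Appl. Math.*, 2018. See also arXiv:1512.09080.
- [BBW20] X. Bing, F. Bunea, M. Wegkamp. A fast algorithm with minimax optimal guarantees for topic models with an unknown number of topics. *Bernoulli*, 2020.
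- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- [BNJ03] D. Blei, A. Ng, M. Jordan. Latent Dirichlet allocation. *JMLR*, 2003.
- [CEJ+18] A. Coja-Oghlan, C. Efthymiou, N. Jaafari, M. Kang, T. Kapetanopoulos. Charting the replica symmetric phase. *Comm. Math. Phys.*, 2018.
- [CHL15] D. Cheng, X. He, Y. Liu. Model selection for topic models via spectral decomposition. *AISTATS*, 2015.
- [CKT23] T. Cai, Z. Ke, P. Turner. Testing high-dimensional multinomials with applications to text analysis. arXiv:2301.01381.
- [DCTN25] D. Do, S. Chakraborty, J. Terhorst, X. Nguyen. Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.
- [EKPS00] W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.
- [GS04] T. Griffiths, M. Steyvers. Finding scientific topics. *PNAS*, 2004.
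- [HS17] S. Hopkins, D. Steurer. Bayesian estimation from few samples: community detection and related problems. arXiv:1710.00264.
- [KMS16] V. Kanade, E. Mossel, T. Schramm. Global and local information in clustering labeled block models. *IEEE Trans. Inf. Theory*, 2016.
- [Mar86] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.
- [MNS15] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.
- [Mon08] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- [MSS24] E. Mossel, A. Sly, Y. Sohn. Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957.
- [OAI26] OpenAI. The exact reconstruction threshold for the three-state symmetric channel; The reconstruction threshold for the ferromagnetic four-state Potts model. Preprints, github.com/openai/math, 2026.
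- [RSWY22] C. Rush, F. Skerman, A. Wein, D. Yang. Is it easier to count communities than find them? arXiv:2212.10872.
- [RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- [Sly11] A. Sly. Reconstruction for the Potts model. *Ann. Probab.*, 2011.
- [Tad12] M. Taddy. On estimation and selection for topic models. *AISTATS*, 2012.

## A Proof of Theorem 2.6

We follow the route from failure of weak recovery to contiguity in [CEJ+18, MSS24]. The additional work concerns the unobserved word frequencies.

### A.1 The Divergence Is Sublinear

Condition on the first $d<D$ documents, and let all counts refer to them. Put
$$\mu^z_{kv}=\frac{\beta+n_{vk}}{V\beta+N_k},\qquad\hat p_v=\frac{b+n_v}{Vb+dL}.$$
Then $\mu^z_{kv}\le C\hat p_v$, and $\hat p$ is a convex combination of the $\mu_k^z$. Applying the same bound token by token gives $P(w_{d+1}\mid w_{\le d})\le C\,Q(w_{d+1}\mid w_{\le d})$. So the KL divergence between these two laws is at most a constant times their total variation distance.

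By the Pólya urn description, up to $O(1/V)$ in total variation, the second law is $\hat p^{\otimes L}$. To the same accuracy, the first is the posterior mixture of LDA documents with topics $\mu^z$. The $\chi^2$ divergence of this mixture from $\hat p^{\otimes L}$ is
$$\mathbb E[(h^\top\Gamma h')^L\mid w_{\le d}]-1,\qquad\Gamma_{jk}=\sum_v\mu^z_{jv}\mu^{z'}_{kv}/\hat p_v\le C .$$
Here $z,z'$ are independent posterior samples, and $h,h'$ are independent $\mathrm{Dir}_K(\alpha)$ vectors.

Regard $z$ as the truth and $f=\mu_k^{z'}/(C\hat p)$ as a randomized estimator. Column $k$ of $\Gamma$ equals $C\,\mathbb E[O^\top f\mid w_{\le d},z,z']$, so $\mathbb E\|\Pi\Gamma_{\cdot k}\|\le C\,\mathrm{adv}(D)$. A convex combination of the entries of that column equals $1$. Hence $\Gamma\to\mathbf 1\mathbf 1^\top$ in $L^1$, uniformly in $d$. Summing over $d$ proves claim 1.

### A.2 Revealing the Word Frequencies

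Draw $\pi\sim\mathrm{Dir}_K(V\beta)$ independently, and set $p=O\pi$ and $\theta_{vk}=\pi_k\mu_{kv}/p_v$. The array $(\pi_k\mu_{kv})$ is $\mathrm{Dir}_{VK}(\beta)$. Hence $p\sim\mathrm{Dir}_V(b)$, and the $\theta_v$ are i.i.d. $\mathrm{Dir}_K(\beta)$ and independent of $p$. Under $Q$, let $p$ be the single topic.

Observing $p$ adds only $O(1)$ to the divergence. Indeed, given $(w,z)$, drawing $\pi$ from $\mathrm{Dir}((V\beta+N_k)_k)$ instead would give $p$ exactly the law $Q(p\mid w)$. By convexity and data processing, the added divergence is at most the expectation of
$$\log\mathbb E_\pi\prod_k\pi_k^{N_k}-\sum_kN_k\,\mathbb E\log\pi_k\le\sum_kN_k\log\frac{KN_k}N+O(1).$$
This expectation is $O(1)$, because $\operatorname{Var}N_k=O(N)$.

Let $D_0=\lfloor(1-\eta)D\rfloor$, and let $S$ be generated from the first $D_0$ labeled documents. Let $f\in[-1,1]^V$ be a randomized function of $(p,w_{\le D_0},S)$, and put $t=O^\top f$.

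In a later document, the product of the values of $f$ at the first two words has conditional mean
$$t^\top Mt=\langle u,t\rangle^2+\frac{\|\Pi t\|^2}{K(a+1)} .$$
Under $p^{\otimes L}$ its mean is $\langle\pi,t\rangle^2=\langle u,t\rangle^2+o(1)$. On the other hand, the chain rule gives
$$\sum_{D_0\le d<D}\mathbb E\,\mathrm{KL}\big(P(w_{d+1}\mid p,w_{\le d},S)\,\|\,p^{\otimes L}\big)\le H(S)+o(V).$$
By Pinsker's inequality,
$$\mathbb E\|\Pi O^\top f\|^2\le C_\eta\sqrt{H(S)/V}+o(1).\tag{6}$$
If $D_0/D_{\rm KS}$ had a limit point above $1$, then Lemma 3.3(2) with small $\delta$ would contradict (6). Since $\eta$ is arbitrary, claim 2 follows.

### A.3 Truncated Second Moment

Take the data to be $(p,w_{\le D_0})$. For two arrays $\theta,\theta'$, put $x_v=\theta_v-u$ and $x'_v=\theta'_v-u$. Define
$$W=\sum_vp_vx_vx_v'^\top,\qquad y=\sum_vp_vx_v=\pi-u,\qquad y'=\sum_vp_vx'_v,$$
$$\Xi=\big(K\sqrt{b(b+1)}\,W,\ \sqrt{Kb}\,y,\ \sqrt{Kb}\,y'\big).$$

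First let $\theta$ be the truth and $\theta'$ a posterior sample. Both have the prior law, so $y,y'\to0$. For $f_v=x'_{vk}$ we have $\Pi O^\top f=KW_{\cdot k}+o(1)$. By (6), $\Xi\to0$ in probability.

Hence w.h.p. under $P$ the data lie in a set $G$ on which:

- two independent posterior samples have $\|\Xi\|\le\delta$ with probability at least $1/2$, where $\delta$ is a small constant;
- $V\sum_vp_v^2=(b+1)/b+o(1)$ and $V^2\sum_vp_v^3\le C$.

Let $\Lambda_\theta$ be the likelihood ratio against $Q$ given $(p,\theta)$, and let $\Lambda=\mathbb E_\theta\Lambda_\theta$. From now on $\theta,\theta'$ are independent prior samples. On $G$,
$$\Lambda^2\le2\,\mathbb E_{\theta,\theta'}\big[\Lambda_\theta\Lambda_{\theta'};\ \|\Xi\|\le\delta\big].$$
Summing over words gives $\mathbb E_Q[\Lambda_\theta\Lambda_{\theta'}\mid p]=\Phi^{D_0}$, where
$$\Phi=\mathbb E_{h,h'}\Big(1+(h/\pi-\mathbf 1)^\top(W-yy'^\top)(h'/\pi'-\mathbf 1)\Big)^L .$$
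We could subtract $\mathbf 1$ because $W-yy'^\top$ has zero row and column sums.

The vector $h/\pi-\mathbf 1$ has mean $O(\|y\|)$ and covariance $K\Pi/(a+1)+O(\|y\|)$. So for $\|\Xi\|\le\delta$,
$$\Phi-1\le\binom L2\frac{K^2\|W\|^2}{(a+1)^2}+C\|\Xi\|^3\le\frac{V\|\Xi\|^2}{2D_{\rm KS}}+C\|\Xi\|^3 .$$
By claim 2, if $\delta$ is small then $\Phi^{D_0}\le\exp\big((1-\eta/2)V\|\Xi\|^2/2\big)$.

Write $\Xi=\sum_vp_v\xi_v$. The $\xi_v$ are i.i.d., bounded and centered, with covariance at most $\frac b{b+1}I$. For a unit vector $e$, $s\ge0$ and $p$ as in $G$,
$$\log\mathbb Ee^{sV\langle e,\Xi\rangle}\le V\big((1+o(1))s^2/2+Cs^3\big).$$
Chernoff's bound on a finite net of directions gives, for small $\delta$,
$$\Pr(\|\Xi\|\ge s)\le C e^{-(1-\eta/4)Vs^2/2}\qquad(s\le\delta).$$
Integrating this tail shows that $\mathbb E_Q[\Lambda^2;G]=O(1)$. By Cauchy–Schwarz, $P(A)\le P(G^c)+C\sqrt{Q(A)}$ for every event $A$. This proves claim 3. ∎

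## B Proof of Lemma 3.2

The cases $n=0$ and $\kappa=0$ are trivial. Put $x=\theta-u$. For an observation $\ell$, put $\varepsilon=\ell-\mathbf 1$ and $\lambda=\langle\theta,\ell\rangle=1+\langle x,\varepsilon\rangle$. Given $\theta$, the observations $\ell_1,\dots,\ell_n$ are i.i.d. with law $\lambda\,d\nu$. By symmetry,
$$\mathbb E_\nu\varepsilon\varepsilon^\top=K\kappa\Pi,\qquad\mathbb Exx^\top=\frac\Pi{K(b+1)}.$$
Write $\mathbb E_*$ for expectation given the observations, and let $m=\mathbb E_*x$. Then $\kappa_n=\frac K{K-1}\mathbb E\|m\|^2$.

### B.1 Lower Bound

Let $\zeta=b+1+(n-1)\kappa$ and $m_0=\sum_i\varepsilon_i/(K\zeta)$. Since $\mathbb E[\varepsilon_i\mid\theta]=K\kappa x$, direct calculation gives
$$\mathbb E\langle x,m_0\rangle=\mathbb E\|m_0\|^2=\frac{n\kappa(K-1)}{K(b+1)\zeta}.$$
Thus $m-m_0$ is orthogonal to $m_0$, and
$$\kappa_n=\frac{n\kappa}{(b+1)\zeta}+\frac K{K-1}\mathbb E\|m-m_0\|^2.\tag{7}$$
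This proves the lower bound.

### B.2 Upper Bound for All $\beta$

Let $J=\operatorname{diag}(\theta)-\theta\theta^\top$ and $s_i=J\ell_i/\lambda_i$, so that $\mathbb E[s_i\mid\theta]=0$. The Dirichlet integration by parts formula
$$b\,\mathbb E[xF(\theta)]=\mathbb E[J\nabla F(\theta)]\tag{8}$$
holds for polynomials $F$, as one checks on monomials. Taking $F=\prod_i\lambda_i$ gives $bm=\sum_i\mathbb E_*s_i$. Hence $b^2\,\mathbb E\|m\|^2\le n\,\mathbb E\|s_1\|^2$.

For fixed $\ell$, let $q_k$ be the mean of $1/\lambda$ under $\mathrm{Dir}(\beta+2e_k)$. Since $\mathbb E\|\theta\|^2=(\beta+1)/(b+1)$,
$$\mathbb E\|s_1\|^2=\frac{\beta+1}{b+1}\Big(\frac1K\mathbb E_\nu\sum_k\ell_k^2q_k-1\Big).$$
The gamma representation gives
$$q_k=(b+1)\int_0^\infty(1+t\ell_k)^{-2}\prod_j(1+t\ell_j)^{-\beta}\,dt .$$
Put $\psi(t)=\beta\sum_jt\ell_j/(1+t\ell_j)$. By the AM–GM inequality, the product is at most $(1-\psi/b)^b$. Therefore
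$$\beta\sum_k\ell_kq_k\le(b+1)\int_0^b(1-\psi/b)^b\,d\psi=b .$$
The $q_k$ are ordered oppositely to the $\ell_k$. Chebyshev's sum inequality with weights $\ell_k/K$ now gives $\sum_k\ell_k^2q_k\le\sum_k\ell_k^2$.

So $\mathbb E\|s_1\|^2\le(\beta+1)(K-1)\kappa/(b+1)$, and
$$\kappa_n\le\Big(1+\frac1\beta\Big)\Big(1+\frac1b\Big)\frac{n\kappa}{(b+1)^2}.$$

### B.3 Reduction to Two Observations

Let $H_i=\operatorname{diag}(\ell_i)-\ell_i\ell_i^\top/K$ and $Z_i=H_i/\lambda_i-(1-\kappa)\Pi$. Then $\mathbb E[Z_i\mid\theta]=0$.

Taking $F=\prod_{j\ne i}\lambda_j$ in (8) gives
$$b\,\mathbb E_*[x/\lambda_i]=\sum_{j\ne i}\mathbb E_*[s_j/\lambda_i].$$
Multiply by $H_i$, use $H_ix/\lambda_i=s_i+x-\varepsilon_i/K$, and sum over $i$:
$$b(b+n)m-\beta\sum_i\varepsilon_i=\sum_{i\ne j}\mathbb E_*[H_is_j/\lambda_i].$$
Subtracting $(1-\kappa)\sum_{i\ne j}\mathbb E_*s_j=(1-\kappa)(n-1)bm$ yields
$$b\zeta(m-m_0)=\mathbb E_*\sum_{i\ne j}Z_is_j .$$
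Given $\theta$, the terms from different unordered pairs are orthogonal. So
$$\mathbb E\|m-m_0\|^2\le\frac{2n(n-1)}{b^2\zeta^2}\,\mathbb E\|Z_1s_2\|^2 .$$
We show in Section B.4 that, for $\beta\ge10$,
$$\mathbb E\|Z_1s_2\|^2\le\frac{(K-1)b^2\kappa^2}{2K(b+1)}.\tag{9}$$
Equation (7) and $\zeta\ge b+1$ then give
$$\kappa_n\le\frac{n\kappa}{(b+1)\zeta}+\frac{n(n-1)\kappa^2}{(b+1)^2\zeta}=\frac{n\kappa}{(b+1)^2}.$$

### B.4 Variance Calculation

Let $y_k=1/(K\theta_k)$. Put $\omega=(K-1)^2/(K(K-2))$ for $K\ge3$, and $\omega=1$ for $K=2$.

**Claim.** *Let $A(\ell)=\Pi A(\ell)\Pi$ be positive semidefinite and equivariant under permutations, with $\mathbb E_\nu\operatorname{tr}A\le K(K-1)\kappa$. Then there is a stochastic matrix $U$, independent of $\theta$, such that*
$$\mathbb E_\nu[A/\lambda]\preceq\omega K\kappa\,\Pi\operatorname{diag}(Uy)\Pi .$$

*Proof of the claim.* Jensen's inequality gives $1/\lambda\le\sum_k\ell_ky_k/K$. By symmetry,
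$$\mathbb E_\nu[\ell_kA]=\Pi\operatorname{diag}\big(c_1e_k+c_0(\mathbf 1-e_k)\big)\Pi,$$
where we take $c_0=0$ if $K=2$. Taking traces gives $c_1+(K-1)c_0\le K^2\kappa$. Positivity gives $c_0\ge0$ and $c_1\ge-c_0/(K-1)$. Hence $\max(c_1,0)+(K-1)c_0\le\omega K^2\kappa$. Summing over $k$ with weights $y_k/K$ proves the claim.

The claim applies to $A=\varepsilon\varepsilon^\top$; call the resulting matrix $U$. It also applies to $A=(H-\Pi)^2$; call that matrix $U'$. To check the trace condition, put $\chi=\|\varepsilon\|^2/K$. Then $\operatorname{tr}H=K-1-\chi$, and Cauchy–Schwarz gives $\sum_k\ell_k^3/K\ge(1+\chi)^2$. It follows that $\operatorname{tr}H^2\le K(1+\chi)-(1+\chi)^2$, and so $\operatorname{tr}(H-\Pi)^2\le K\chi$.

Given $(\theta,\ell_2)$, the vector $Z_1s_2$ is the centered version of $T_1+T_2$, where
$$T_1=(H_1-\Pi)s_2/\lambda_1,\qquad T_2=-\langle x,\varepsilon_1\rangle s_2/\lambda_1 .$$
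Since $\mathbb E[s_2s_2^\top\mid\theta]=J\,\mathbb E_\nu[\varepsilon\varepsilon^\top/\lambda]\,J$, the claim gives
$$\mathbb E[\|T_1\|^2\mid\theta]\le(\omega K\kappa)^2\sum_{j,k}(U'y)_j(Uy)_kJ_{jk}^2,$$
$$\mathbb E[\|T_2\|^2\mid\theta]\le(\omega K\kappa)^2\sum_i(Uy)_ix_i^2\sum_{j,k}(Uy)_kJ_{jk}^2 .$$

Write $J_{kk}=\theta_k\sum_{j\ne k}\theta_j$. Then $\sum_{j,k}J_{jk}^2$ is a sum of $K^2(K-1)$ monomials $\theta_k^2\theta_i\theta_j$ with $i,j\ne k$. Multiplying one of them by two coordinates of $y$ gives $K^{-2}\theta^{\mathbf n}$, where the exponents $\mathbf n_i$ lie in $[-2,2]$ and sum to $2$. The Dirichlet moment formula gives
$$\mathbb E\theta^{\mathbf n}\le\frac{\beta^2(\beta+1)^2}{(\beta-1)(\beta-2)\,b(b+1)}.$$
Bounding the variance and squared bias of $\theta_i$ under $\mathrm{Dir}(\beta+\mathbf n)$ gives
$$\frac{\mathbb E[\theta^{\mathbf n}x_i^2]}{\mathbb E\theta^{\mathbf n}}\le\frac{\beta+\mathbf n_i+(\mathbf n_i-2/K)^2}{b^2}\le\frac{\beta+7}{b^2}.$$

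By Minkowski's inequality, the ratio of the left side of (9) to its right side is at most
$$\frac{2\omega^2(\beta+1)^2}{\beta(\beta-1)(\beta-2)}\left(1+\sqrt{\frac{\beta+7}{K\beta^2}}\right)^2 .$$
This expression decreases in $\beta$, and it decreases in $K$ for $K\ge3$. At $\beta=10$ it is below $0.92$ for $K=3$ and below $0.57$ for $K=2$. This proves (9), and with it Lemma 3.2. ∎
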